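# A Short Convergence Proof for Networked Policy Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Aydın and Eksin that networked policy gradient play drives the gradient of the potential to zero in mean square. One likelihood-ratio identity supplies everything needed about the policies. A maximum principle controls the network, and a squaring step gives convergence along the whole sequence. The proof covers general state and action spaces, all Robbins–Monro step sizes and arbitrary initial estimates, and it also gives almost sure convergence. The printed formulation has two slips, in the law of one roll-out horizon and in the indices of one assumption. We correct both and show by counterexample that the statement fails otherwise.

**Keywords:** Markov potential games, policy gradient, consensus, stochastic approximation

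## 1. Introduction

In multi-agent reinforcement learning, several agents improve their policies from sampled play in a shared environment. Markov potential games are the case in which one function records the gain from every unilateral change of policy. Aydın and Eksin (2023) study such games when a policy may depend on the parameters of all agents, which each agent must estimate by communicating with its neighbors. Their main result (Theorem 8 there) states that the potential $u$ satisfies $\mathbb E\|\nabla u(\theta_t)\|^2\to0$ along the iterates. It rests on five lemmas, two of which are only sketched, and the final argument is omitted.

We prove this result in full by studying the mean update as a function of all the agents' estimates at once. This function is Lipschitz, and it equals $\nabla u$ when the estimates agree (Lemma 2). That one statement replaces the policy gradient theorem and the separate smoothness and unbiasedness arguments, with no Q-functions or occupancy measures. For the network, we sum the squared errors over time first. One number per agent remains, and a maximum principle bounds it without matrix powers, eigenvalues or rates (Lemma 3). The usual ascent estimate (Lemma 4) then shows that $\|\nabla u(\theta_t)\|^4$ has summable increments, which finishes the proof (Theorem 5).

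The closest single-agent analysis is that of Zhang et al. (2020), the source of the random-horizon estimator. It uses the policy gradient theorem and supermartingale convergence. General theorems on vanishing gradients are due to Bertsekas and Tsitsiklis (2000), with simpler proofs by Orabona (2020) and Li and Milzarek (2022). These allow unbounded noise, and they work by excluding repeated excursions of the gradient between two levels. We need neither excursions nor martingale convergence. A sequel by Aydın and Eksin (2024) states almost sure convergence over time-varying networks. We cite it from memory, have not compared its proof with ours, and claim no priority for the almost sure conclusion.

The individual tools are classical, and our contribution is their combination. The likelihood-ratio method appears in Glynn (1990) and Williams (1992), and formula (9) below is in the style of Baxter and Bartlett (2001). Square-summable consensus errors are familiar in Nash equilibrium seeking (Salehisadaghiani and Pavel (2017)). The fact about sequences in our last step goes back to Alber et al. (1998). Our proof of it is a discrete form of the device of differentiating a higher power, known from work on Barbălat's lemma (Tao (1997); Farkas and Wegner (2016)). None of these results is assumed below.

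## 2. Markov Potential Games

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents. The state space $\mathcal S$ and the action spaces $\mathcal A_i$ are measurable spaces. The initial state has law $\rho$, which may be a point mass. At stage $k\ge0$, the agents choose a joint action $a_k=(a_{1,k},\dots,a_{N,k})$ in state $s_k$. Agent $i$ receives $r_{i,k}=r_{i,k}(s_k,a_k)$, and the next state is drawn from a kernel $\mathcal P(\cdot\mid s_k,a_k)$.

Agent $i$ controls the block $\theta_i$ of a parameter $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^M$. Its policy $\pi_{i,\theta}(\cdot\mid s)$ may depend on all of $\theta$, and is a positive density with respect to a measure that does not depend on $\theta$. Actions are drawn independently given the state. For a discount factor $\gamma\in(0,1)$, the value of agent $i$ is

$$u_i(\theta)=\sum_{k\ge0}\gamma^k\,\mathbb E_\theta[r_{i,k}].\tag{1}$$

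We write $\nabla_i$ for the gradient in $\theta_i$ and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Differentiable Markov Potential Game)** *The game is a differentiable Markov potential game if some differentiable $u:\mathbb R^M\to\mathbb R$ satisfies $\nabla_i u=\nabla_i u_i$ for every $i\in\mathcal N$.*

We fix such a game and potential throughout.

## 3. Policy Gradient Play with Networked Agents

At iteration $t$, agent $i$ holds a vector $\hat\theta^i_t\in\mathbb R^M$. Its block $\hat\theta^i_{j,t}$ estimates $\theta_{j,t}$, and its own block is exact: $\hat\theta^i_{i,t}=\theta_{i,t}$. We call $\hat\theta_t=(\hat\theta^1_t,\dots,\hat\theta^N_t)$ the *profile* of estimates. Agent $i$ hears from its neighbors $\mathcal N_i=\{l:(i,l)\in\mathcal E\}$ in a directed graph $\mathcal G=(\mathcal N,\mathcal E)$. It gives weight $w^i_{j,l}\ge0$ to agent $l$'s report about agent $j$.

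**Assumption 1** *The graph $\mathcal G$ is strongly connected. For $i\ne j$, the weights $w^i_{j,l}$ sum to one over $l$, vanish outside $\mathcal N_i\cup\{i\}$, and are at least $\upsilon>0$ for $l\in\mathcal N_i$.*

Along a trajectory, define the score at stage $\tau$ by

$$\psi_{i,\tau}(\theta)=\sum_{n\in\mathcal N}\nabla_i\log\pi_{n,\theta}(a_{n,\tau}\mid s_\tau).$$

**Algorithm 1 (Networked Policy Gradient).** Fix any initial profile $\hat\theta_1$. For $t=1,2,\dots$, do the following with fresh randomness.

1. Draw independent horizons with $\mathbb P(\mathcal T_1=\tau)=(1-\gamma)\gamma^\tau$ and $\mathbb P(\mathcal T_2=\tau)=(1-\gamma^{1/2})\gamma^{\tau/2}$ for $\tau\ge0$.
2. Play stages $0,\dots,\mathcal T_1+\mathcal T_2$ from $s_0\sim\rho$, with each agent $n$ using $\pi_{n,\hat\theta^n_t}$.
3. Each agent $i$ sets $\theta_{i,t+1}=\theta_{i,t}+\alpha_tg_{i,t}$, where
$$g_{i,t}=\frac{1}{1-\gamma}\,\psi_{i,\mathcal T_1}(\hat\theta^i_t)\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_{i,\mathcal T_1+k}.\tag{2}$$
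4. Each agent $i$ sets, for $j\ne i$,
$$\hat\theta^i_{j,t+1}=w^i_{j,j}\,\theta_{j,t+1}+\sum_{l\ne j}w^i_{j,l}\,\hat\theta^l_{j,t}.\tag{3}$$

Update (3) is recursion (28) of Aydın and Eksin (2023). Estimator (2) is the one they adapt from Zhang et al. (2020), and we follow the latter's indexing and horizon laws. Aydın and Eksin print the law of $\mathcal T_2$ for both horizons. That choice destroys the unbiasedness asserted in their Lemma 5, and convergence can then fail (Example 1). One may keep their law for $\mathcal T_1$ if the factor $1/(1-\gamma)$ in (2) is replaced by $\gamma^{\mathcal T_1/2}/(1-\gamma^{1/2})$. Our proof covers this version too.

## 4. Convergence of Networked Policy Gradient Play in Markov Potential Games

We use the following conditions on step sizes, rewards and policies.

**Assumption 2** *The step sizes $\alpha_t\ge0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

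**Assumption 3** *All rewards satisfy $|r_{i,k}(s,a)|\le R$.*

**Assumption 4** *For all $n$, $s$ and $a_n$, the gradient $\nabla_\theta\log\pi_{n,\theta}(a_n\mid s)$ exists, has norm at most $B$, and is $\mathcal L$-Lipschitz in $\theta$.*

Assumption 2 includes the non-summable $O(1/t)$ steps of Aydın and Eksin (2023). Their Assumption 4 displays only $\nabla_i\log\pi_{i,\theta}$, but their argument for Lemma 5 applies it to every term $\nabla_i\log\pi_{n,\theta}$ of the score. We state it as it is used there. The narrower reading is insufficient (Example 2).

Let $g_t=(g_{1,t},\dots,g_{N,t})$, and let $F(z)$ be its mean when the current profile is $z=(z^1,\dots,z^N)$. We measure profiles by $|z|=\max_n\|z^n\|$.

**Lemma 2 (Mean Update)** *Under Assumptions 3–4, there are constants $G$ and $L$ such that*

$$\|g_t\|\le G,\qquad \|F(z)-F(z')\|\le L|z-z'|,\qquad F(\theta,\dots,\theta)=\nabla u(\theta).$$

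*In particular, $\nabla u$ is bounded by $G$ and is $L$-Lipschitz.*

Section 7.1 contains the proof. The lemma also controls the bias that arises because the agents act on different estimates. Given the past, the mean of $g_t$ is within $Le_t$ of $\nabla u(\theta_t)$, where

$$e_t=\max_i\|\hat\theta^i_t-\theta_t\|.$$

**Lemma 3 (Square-Summable Estimation Errors)** *Under Assumptions 1–4, there is a constant $D$ such that $\sum_te_t^2\le D$ on every run.*

Section 7.2 contains the proof. These two lemmas make every error term in the ascent estimate summable.

**Lemma 4 (Ascent)** *Under Assumptions 1–4, $\mathbb E\sum_t\alpha_t\|\nabla u(\theta_t)\|^2<\infty$.*

**Proof** By Definition 1, $u-u_i$ does not depend on $\theta_i$. Since $|u_i|\le R/(1-\gamma)$, changing one block at a time shows that any two values of $u$ differ by at most $2NR/(1-\gamma)$.

By Lemma 2 and Taylor's inequality,

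$$u(\theta_{t+1})-u(\theta_t)\ge\alpha_t\nabla u(\theta_t)^{\top}g_t-\tfrac12LG^2\alpha_t^2 .$$

Taking expectations and using the bound $Le_t$ on the bias gives

$$\alpha_t\,\mathbb E\|\nabla u(\theta_t)\|^2\le\mathbb E[u(\theta_{t+1})-u(\theta_t)]+LG\,\mathbb E[\alpha_te_t]+\tfrac12LG^2\alpha_t^2.\tag{4}$$

Sum over $t$. The first term on the right telescopes, so its partial sums are bounded. The other two are summable by $2\alpha_te_t\le\alpha_t^2+e_t^2$, Lemma 3 and Assumption 2. ∎

We can now prove the main result. Its conclusion (5) is equation (19) of Aydın and Eksin (2023).

**Theorem 5** *Under Assumptions 1–4, the iterates of Algorithm 1 satisfy $\nabla u(\theta_t)\to0$ almost surely, and*

$$\lim_{t\to\infty}\mathbb E\|\nabla u(\theta_t)\|^2=0.\tag{5}$$

**Proof** Put $X_t=\|\nabla u(\theta_t)\|^2$ and $K=2LG^2$. Lemma 2 gives $|X_{t+1}-X_t|\le K\alpha_t$, and therefore

$$|X_{t+1}^2-X_t^2|\le2K\alpha_tX_t+K^2\alpha_t^2.\tag{6}$$

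By Lemma 4, $\sum_t\alpha_tX_t<\infty$ almost surely. On this event the right side of (6) is summable, so $X_t^2$ converges, and hence so does $X_t$. The limit is zero because $\sum_t\alpha_t=\infty$. Since $X_t\le G^2$, bounded convergence gives (5). ∎

## 5. Examples

The following examples show that the two corrections are needed. They play no part in the proof. Both use $\alpha_t=1/t$, and in both the state just counts the stages.

**Example 1 (The first horizon).** Take one agent and $\gamma=1/4$. The agent plays $1$ with probability $\sigma(\theta)=1/(1+e^{-\theta})$ and plays $0$ otherwise. The reward is the action at stage 1, minus twice the action at stage 2, and zero at other stages. Then $u=\sigma/8$, and Assumptions 1–4 hold.

Give $\mathcal T_1$ the printed law, without reweighting. Whether the score is taken at stage $\tau=\mathcal T_1$ or $\tau=\mathcal T_1+1$, we have $\mathbb P(\tau=1)=2\,\mathbb P(\tau=2)$. Each score has mean zero and is independent of the rewards at other stages. The mean update is therefore a multiple of $\mathbb P(\tau=1)-2\,\mathbb P(\tau=2)=0$.

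Thus $\theta_t$ is a martingale with increments $O(1/t)$, and it is bounded in $L^2$. For some $b$ we then have $\mathbb P(|\theta_t|\le b)\ge1/2$ for all $t$. Hence $\mathbb E[u'(\theta_t)^2]\ge\sigma'(b)^2/128$, and (5) fails. Nota and Thomas (2020) study related failures caused by mismatched discounting.

**Example 2 (The cross terms of the score).** Take two agents with scalar parameters, all initial values zero, and weights $1/2$. Agent 1 has a single action. Agent 2 plays $1$ with probability $p(\theta_1)$ and plays $0$ otherwise, where $p:\mathbb R\to[1/4,3/4]$ is smooth. Both receive agent 2's action as reward at stage 0, and nothing later. Then $u=p(\theta_1)$, and $\nabla_i\log\pi_{i,\theta}=0$ for both agents.

To choose $p$, let $\xi_t$ be independent Bernoulli variables with mean $(1-\gamma)/2$. Starting from zero, set $S_{t+1}=S_t+\xi_t/t$ and $\hat S_{t+1}=(S_{t+1}+\hat S_t)/2$. Both sequences tend to infinity almost surely. By Egorov's theorem there are constants $m_t\to\infty$ such that, with probability at least $1/2$, both are at least $m_t$ for all $t$.

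Let $Z$ be the union over $t$ of the finitely many possible values of $S_t$ and $\hat S_t$ that are at least $m_t$. This set is locally finite, so we can choose $p$ with $p=1/2$ and $p'=(1-\gamma)/2$ on $Z$. While $\theta_{1,t}$ and $\hat\theta^2_{1,t}$ lie in $Z$, formula (2) gives $g_{1,t}=\mathbf 1\{\mathcal T_1=0\}\,a_{2,0}$, so this pair evolves like $(S_t,\hat S_t)$. It stays in $Z$ forever with probability at least $1/2$. Hence $\mathbb E\|\nabla u(\theta_t)\|^2\ge(1-\gamma)^2/8$ for all $t$.

## 6. Conclusion

Convergence of networked policy gradient play follows from three properties of the update: it is bounded, its mean is Lipschitz in the profile of estimates, and its mean at agreement is the gradient of a bounded potential. No consensus rate is needed, because the estimation errors inherit square summability from the step sizes. Almost sure and mean-square convergence then both follow from inequality (6).

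## 7. Appendix

### 7.1. Proof of Lemma 2

Let $\mathbb E_z$ denote expectation when each agent $n$ plays $\pi_{n,z^n}$. We regard the trajectory as infinite and independent of the horizons. For a fixed $h$, put

$$p_z=\prod_{\tau=0}^{h}\prod_{n\in\mathcal N}\pi_{n,z^n}(a_{n,\tau}\mid s_\tau).$$

The initial law and the transitions do not depend on $z$. Hence $\mathbb E_{z'}[f]=\mathbb E_z[f\,p_{z'}/p_z]$ for every bounded function $f$ of stages $0,\dots,h$. By Assumption 4, $\log p_z$ is $(h+1)NB$-Lipschitz in $z$. The ratio $p_{z'}/p_z$ and its gradient in $z'$ are therefore bounded, uniformly over trajectories, for $z'$ near $z$. We may thus differentiate under the expectation:

$$\nabla_z\mathbb E_z[f]=\mathbb E_z[f\,\nabla_z\log p_z].\tag{7}$$

Integrating (7) along a segment gives, also for vector-valued $f$,

$$\|\mathbb E_z[f]-\mathbb E_{z'}[f]\|\le(h+1)NB\,\sup\|f\|\;|z-z'|.\tag{8}$$

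*Boundedness and Lipschitz continuity.* Write $g(z)$ for the vector of estimators (2) evaluated at profile $z$, and put $c=N^{3/2}R/((1-\gamma)(1-\gamma^{1/2}))$. For any fixed trajectory and horizons, Assumptions 3–4 give

$$\|g(z)\|\le G:=cB,\qquad\|g(z)-g(z')\|\le c\mathcal L\,|z-z'|.$$

Condition on the horizons and apply (8) with $f=g(z')$ and $h=\mathcal T_1+\mathcal T_2$. Averaging over the horizons yields

$$\|F(z)-F(z')\|\le\big(c\mathcal L+NBG\,\mathbb E[\mathcal T_1+\mathcal T_2+1]\big)|z-z'|=:L|z-z'|.$$

*Value at agreement.* Apply (7) with $f=r_{i,k}$ and $h=k$ along the diagonal $z=(\theta,\dots,\theta)$. This gives $\nabla_i\mathbb E_\theta[r_{i,k}]=\sum_{\tau\le k}\mathbb E_\theta[r_{i,k}\psi_{i,\tau}(\theta)]$, which has norm at most $(k+1)NBR$. So (1) can be differentiated term by term:

$$\nabla_iu_i(\theta)=\sum_{0\le\tau\le k}\gamma^k\,\mathbb E_\theta[r_{i,k}\,\psi_{i,\tau}(\theta)].\tag{9}$$

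In (2), the product $r_{i,k}\psi_{i,\tau}$ with $\tau\le k$ has coefficient

$$\frac{\mathbf 1\{\mathcal T_1=\tau\}}{1-\gamma}\;\cdot\;\gamma^{(k-\tau)/2}\,\mathbf 1\{\mathcal T_2\ge k-\tau\}.$$

The two factors are independent of each other and of the trajectory, and their means are $\gamma^\tau$ and $\gamma^{k-\tau}$. All sums converge absolutely, so the mean of (2) is (9). By Definition 1, $F(\theta,\dots,\theta)=\nabla u(\theta)$. ∎

In the reweighted version of Section 3, the first factor is again bounded and has mean $\gamma^\tau$, so only the constants change.

### 7.2. Proof of Lemma 3

Fix an agent $j$ and a time $T$. Put $y^i_t=\|\hat\theta^i_{j,t}-\theta_{j,t}\|$ and $Y_i=\big(\sum_{t\le T}(y^i_t)^2\big)^{1/2}$, so that $Y_j=0$. For $i\ne j$, update (3) and the bound $\|g_t\|\le G$ give

$$y^i_{t+1}\le\sum_lw^i_{j,l}\,y^l_t+G\alpha_t .$$

The triangle inequality in $\ell^2$ turns this into

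$$Y_i\le C+\sum_lw^i_{j,l}\,Y_l,\qquad C:=e_1+G\Big(\sum_{t\ge1}\alpha_t^2\Big)^{1/2}.\tag{10}$$

Let $m=\max_lY_l$. If $l$ is a neighbor of $i\ne j$, then (10) gives $Y_i\le C+\upsilon Y_l+(1-\upsilon)m$, that is,

$$m-Y_l\le\frac{(m-Y_i)+C}{\upsilon}.$$

Apply this along a shortest path from an agent attaining the maximum to agent $j$. The gap $m-Y_i$ starts at $0$ and ends at $m$, so

$$m\le C\big(\upsilon^{-1}+\dots+\upsilon^{-(N-1)}\big).$$

This bound depends on neither $T$ nor the run. Since $e_t^2\le\sum_{i,j}\|\hat\theta^i_{j,t}-\theta_{j,t}\|^2$, the lemma follows. ∎
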